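\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\opt}{\mathrm{opt}}

\title{Limits of the One-Sided Deletion Algorithm\\ for Super-Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kamiyama proved that the standard algorithm for super-stable matchings also finds a smallest set of hospitals whose deletion makes such a matching exist. We prove three lower bounds on how far this algorithm can be improved.
First, the problem it solves is P-complete. We also show, without any complexity assumption, that monotone circuits reading the positions of the ties need depth $\Omega(q/\log^4 q)$ to decide whether $q$ deletions suffice, on some graphs with $O(q)$ edges. Depth $O(q\log m+\log^2 m)$ is enough on every graph with $m$ edges. Hence, in this model, repairing an instance requires exponentially more depth than testing it.
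Second, if deletion costs lie in $[1,W]$, then ignoring them gives a $W$-approximation, and no smaller constant ratio is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
Third, if $k$ doctors may also be deleted, then trying all choices takes $O(m^{k+1})$ time. Under the Strong Exponential Time Hypothesis, this exponent is optimal for every fixed $k\ge 1$ when the hospital budget is part of the input.
\end{abstract}

\section{Introduction}

This paper concerns stable matchings between doctors and hospitals, a model that goes back to Gale and Shapley~\cite{GS}. When preferences contain ties, the most demanding of the usual stability notions is super-stability. It forbids a doctor and a hospital who are not matched together from both finding each other at least as good as their partners. Such a matching need not exist, and the algorithm of Irving~\cite{Irving} and Manlove~\cite{Manlove} decides whether it does. Kamiyama~\cite{Kamiyama} asked how many agents must be deleted to make it exist. He proved that the same algorithm finds a smallest set of hospitals to delete, and that the problem is NP-complete when each side has its own budget. Agent deletion has also been studied for roommates with strict preferences~\cite{Tan,BCK}, and for super-stability when ties occur only at the ends of the lists of one side~\cite{ML}.

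We ask whether the one-sided algorithm can be improved. It has three shortcomings. Its number of rounds can be linear in the number $m$ of acceptable pairs. It offers little control over which hospitals are deleted. Finally, it handles a few deleted doctors only by trying every choice of them. The NP-completeness result of \cite{Kamiyama} leaves room for improvement on all three points.

We give a lower bound for each of them.
First, the one-sided problem is P-complete, and it is P-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the number of agents (see Section~\ref{sec:parallel}). For monotone circuits we obtain an unconditional and nearly tight bound. Deciding whether $q$ deletions suffice can require depth $\Omega(q/\log^4 q)$ with $m=O(q)$, while depth $O(q\log m+\log^2 m)$ is always enough. Thus, although one algorithm answers both the existence question and the deletion question, their worst-case monotone depths are $O(\log^2 m)$ and $\Omega(m/\log^4 m)$, respectively.
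Second, let $S$ be the set of hospitals deleted by the algorithm. Even when another optimal solution is disjoint from $S$, it is NP-hard to find a solution of any size that spares more than $|S|^{\varepsilon}$ members of $S$ (see Section~\ref{sec:costs}). Consequently, for costs in $[1,W]$, the ratio $W$ obtained by ignoring the costs is optimal unless $\mathrm{P}=\mathrm{NP}$.
Third, suppose that $k$ doctors may be deleted and the hospital budget is part of the input. The problem is W[P]-complete with parameter $k$. Under the Strong Exponential Time Hypothesis (SETH), the exponent in the running time $O(m^{k+1})$ is optimal for every fixed $k\ge 1$ (see Section~\ref{sec:both}).
The first and third lower bounds hold for lists of length at most three. The second uses long lists and ties on both sides.

The closest earlier work on parallel complexity concerns strict preferences. Mayr and Subramanian~\cite{MS} showed that stable marriage is equivalent to evaluating comparator circuits, which have no gate for copying a value (see also \cite{CFL}). That problem is not known to be P-complete. Our AND and OR gadgets follow their idea. What we add is that a tie supplies the missing copy gate, at the price of one deletion whenever it copies the value $1$. Polynomial depth lower bounds for functions with small monotone circuits go back to Raz and McKenzie~\cite{RM}, and the nearly linear bound that we use comes from the method of de Rezende et al.~\cite{dR}. We know of no earlier result on the parallel complexity of agent deletion.

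\section{Preliminaries}

We write $[n]$ for $\{1,\dots,n\}$. Logarithms have base two.

An \emph{instance} $G$ consists of a simple bipartite graph $(V,E)$ with sides $D$ (doctors) and $H$ (hospitals), and a weak order $\succsim_v$ on the set $E(v)$ of edges at each vertex $v$. Its strict part is $\succ_v$, and its indifference part is $\sim_v$. Every edge is strictly better than being unmatched. Input graphs have no isolated vertices, and $m:=|E|$. Preferences are given as lists of neighbors from best to worst, with square brackets around ties.

For a matching $\mu$, let $\mu(v)$ be its edge at $v$, or $\emptyset$ if there is none. An edge $e=(d,h)\notin\mu$ \emph{blocks} $\mu$ if $e\succsim_d\mu(d)$ and $e\succsim_h\mu(h)$. A matching with no blocking edge is \emph{super-stable}. Let $G-X$ be the instance obtained by deleting $X\subseteq V$. A \emph{repair} is a set $X\subseteq H$ such that $G-X$ has a super-stable matching, and $\opt(G)$ is the minimum size of a repair. The two problems of \cite{Kamiyama} are the following.
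\begin{description}
\item[Problem~1.] Given $G$ and $q$, decide whether $\opt(G)\le q$.
\item[Problem~2.] Given $G$, $q_1$, and $q_2$, decide whether $\opt(G-Y)\le q_2$ for some $Y\subseteq D$ with $|Y|\le q_1$.
\end{description}

We use Algorithm~1 of \cite{Kamiyama} in the following form. For $R\subseteq E$, let $A(R)$ be the set of edges $e=(d,h)$ such that $R$ contains every $f\succ_d e$. Start with $R=\emptyset$. In each round, replace $R$ by the set of edges $e=(d,h)\in A(R)$ for which $A(R)$ contains another edge $f\succsim_h e$. The set $R$ only grows, and we stop when it no longer changes. At that point, the edges in $A(R)$ are \emph{offered}, those in $R$ are \emph{rejected}, and those in $A(R)\setminus R$ are \emph{held}. Thus, each edge $e=(d,h)$ satisfies the following.
\begin{description}
\item[(A1)] It is offered if and only if every edge $f\succ_d e$ is rejected.
\item[(A2)] It is rejected if and only if it is offered and another offered edge $f$ satisfies $f\succsim_h e$.
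\end{description}
A hospital has at most one held edge. Choose one held edge at each doctor that has any. The output $S$ consists of the hospitals that have an offered edge but no chosen edge.

\begin{theorem}[Kamiyama {\cite[Lemmas 5 and 6]{Kamiyama}}]\label{thm:K}
The set $S$ is a repair of minimum size.
\end{theorem}

In particular,
\begin{equation}\label{eq:opt}
\opt(G)=\#\{\text{hospitals with an offered edge}\}-\#\{\text{doctors with a held edge}\}.
\end{equation}
Since both rules are monotone, offers and rejections can be processed one at a time in any order. If each hospital stores the best rank offered to it and each doctor counts its held edges, the total time is $O(|V|+m)$.

We call an instance \emph{restricted} if it has the following three properties.
\begin{itemize}
\item Every list has length at most three.
\item The lists of the hospitals are restrictions of one strict order on $D$.
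\item The lists of the doctors are restrictions of one weak order on $H$ with ties of length at most two.
\end{itemize}

A \emph{monotone circuit} has AND and OR gates of fan-in two and may use constants. The \emph{monotone depth} of a function is the least depth of a monotone circuit, of any size, that computes it.

\section{Deleting Agents on One Side in Parallel}\label{sec:parallel}

In this section, we prove that Problem~1 is P-complete, and we determine its monotone depth up to a polylogarithmic factor.

We put monotone circuits into the following \emph{normal form}. An input gate has one outgoing wire. An AND or OR gate has two incoming wires and one outgoing wire. A copy gate has one incoming wire and repeats its value on two outgoing wires. Every wire enters at most one gate, and the output is a wire that enters none. A circuit computing a non-constant function can be put into this form with a constant-factor increase in size.

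Let $C$ be a circuit in normal form, and let $x$ assign a bit $x_g$ to each input gate $g$. We construct an instance $I(C,x)$. It has a doctor $d_w$ and a hospital $h_w$ for each wire $w$, a doctor $d_g$ for each input gate $g$, and a hospital $h_g$ for each input or AND gate $g$. Order the wires topologically. In the table, $u$ and $v$ enter $g$, with $u$ before $v$, and $w$ and $w'$ leave $g$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l}
\text{gate } g & \text{lists of doctors} & \text{lists of hospitals}\\ \hline
\text{input, } x_g=0 & d_g\colon h_g,h_w & h_g\colon d_g \qquad h_w\colon d_g,d_w\\
\text{input, } x_g=1 & d_g\colon [h_g,h_w] & h_g\colon d_g \qquad h_w\colon d_g,d_w\\
\text{OR} & d_u\colon h_u,h_w \qquad d_v\colon h_v,h_w & h_w\colon d_u,d_v,d_w\\
\text{AND} & d_u\colon h_u,h_g \qquad d_v\colon h_v,h_g,h_w & h_g\colon d_u,d_v \qquad h_w\colon d_v,d_w\\
\text{copy} & d_u\colon h_u,[h_w,h_{w'}] & h_w\colon d_u,d_w \qquad h_{w'}\colon d_u,d_{w'}
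\end{array}
\]
If $w$ enters no gate, then $d_w$ lists only $h_w$.

This instance is restricted. For the common order on $D$, put the doctors $d_g$ first and then the doctors $d_w$ in the order of the wires. For the common order on $H$, go through the gates topologically and list the hospitals of each gate and its outgoing wires as in the table.

Section~\ref{sec:both} requires us to allow deleted doctors. Let $Y\subseteq D$, and run the algorithm on $I(C,x)-Y$. A wire $w$ is \emph{on}, or has state $1$, if $d_w\notin Y$ and $(d_w,h_w)$ is rejected. Otherwise it has state $0$.

\begin{lemma}\label{lem:sim}
The following statements hold for every $Y\subseteq D$.
\begin{description}
\item[(S1)] Let $g$ be a gate such that $d_w\notin Y$ for every wire $w$ leaving $g$. If $g$ is an input gate, then its wire is on exactly when $x_g=1$ and $d_g\notin Y$. Otherwise, the states of the outgoing wires are obtained by applying $g$ to the states of the incoming wires.
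\item[(S2)] The value $\opt(I(C,x)-Y)$ is the number of input gates $g$ with $x_g=1$ and $d_g\notin Y$, plus the number of copy gates whose incoming wire is on.
\end{description}
\end{lemma}
\begin{proof}
Let $w$ leave a gate $g$ as in (S1). The edge $(d_w,h_w)$ is first for $d_w$ and last for $h_w$. Hence $w$ is on exactly when another edge at $h_w$ is offered. Also, by (A1), a doctor $d_u$ offers the edges in the second position of its list exactly when $u$ is on. This settles OR gates and copy gates.

At an AND gate, $(d_v,h_w)$ is offered exactly when $v$ is on and $(d_v,h_g)$ is rejected. By (A2), this means that both $v$ and $u$ are on. At an input gate, $(d_g,h_g)$ is never rejected. Thus, $(d_g,h_w)$ is offered exactly when $d_g$ is present and its list is a tie. This proves (S1).

The hospitals have strict lists, so each hospital with an offered edge has exactly one held edge. By (A1), the held edges of a doctor are tied with each other. Hence \eqref{eq:opt} counts the doctors with two held edges. Each edge in a tie of length two is the first choice of its hospital, and so it is never rejected. Therefore, \eqref{eq:opt} counts the doctors that offer such a tie, which gives (S2).
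\end{proof}

By \emph{attaching a tail of length $L$} to a wire, we mean feeding it into a sequence of $L$ new copy gates, each of which passes one outgoing wire to the next. Suppose that $C$ has $s$ gates and that $C_L$ results from attaching such a tail to its output. Lemma~\ref{lem:sim} with $Y=\emptyset$ gives
\begin{equation}\label{eq:gap}
\opt(I(C_L,x))\le s \ \text{ if } C(x)=0,\qquad
\opt(I(C_L,x))\ge L \ \text{ if } C(x)=1.
\end{equation}

\begin{theorem}\label{thm:P}
Fix $\varepsilon\in(0,1)$. It is P-hard under logarithmic-space reductions to distinguish restricted instances with $\opt\le |V|^{\varepsilon}$ from those with $\opt\ge |V|/5$. Moreover, Problem~1 is P-complete.
\end{theorem}
\begin{proof}
Evaluating a monotone circuit is P-complete~\cite{Gold}. Treating constants as inputs, we can compute the normal form in logarithmic space. Let it have $s$ gates, where we may take $s$ large, and put $L:=4s^{\lceil 1/\varepsilon\rceil}$. Each gate creates at most four vertices, and each copy gate creates exactly four. Hence $I(C_L,x)$ satisfies $4L\le |V|\le 5L$, and it can be built in logarithmic space. The first statement now follows from \eqref{eq:gap}. For the second, take $q:=s$ and use Theorem~\ref{thm:K} for membership in P.
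\end{proof}

We next describe the model for the unconditional bound. A \emph{frame} $G$ is an instance whose preferences are strict orders $>_v$. It has one Boolean variable for each pair of consecutive entries in each list. For an assignment $x$, let $G_x$ be the instance in which two consecutive entries are tied exactly when their variable is $1$. Every instance has this form. Define
\[
\Phi_{G,q}(x)=1 \quad\Longleftrightarrow\quad \opt(G_x)>q.
\]
This function is monotone, because a blocking edge still blocks after ties are added. A circuit for it may depend on $G$ and $q$ in an arbitrary way.

The algorithm of Theorem~\ref{thm:K} fits this model. An edge $e=(d,h)$ is in $A(R)$ exactly when every $f>_d e$ is tied with $e$ or lies in $R$. Each condition $f\succsim_h e$ is either always true or a conjunction of variables. Thus, a round has monotone depth $O(\log m)$. By \eqref{eq:opt}, $\opt+|D|$ counts the hospitals with an offered edge and the doctors all of whose edges are rejected, so the last step is a threshold function. The total depth is $O(m\log m)$.

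\begin{lemma}\label{lem:upper}
Let $G$ be a frame with $m\ge 2$ edges, and let $X\subseteq H$. The function of $x$ that equals $1$ exactly when $X$ is not a repair of $G_x$ has monotone depth $O(\log^2 m)$.
\end{lemma}

\begin{lemma}\label{lem:hard}
For every sufficiently large $s$, some circuit in normal form with at most $s$ gates computes a function of monotone depth $\Omega(s/\log^4 s)$.
\end{lemma}

These lemmas are proved in Sections~\ref{sec:upper} and~\ref{sec:hard}. We claim no novelty for Lemma~\ref{lem:hard}. Its proof specializes the argument of \cite{dR}, and is included to make the size bound explicit.

\begin{theorem}\label{thm:depth}
For every frame $G$ with $m\ge 2$ edges and every $q\ge 0$, the monotone depth of $\Phi_{G,q}$ is $O(q\log m+\log^2 m)$. Conversely, for every sufficiently large $q$, there is a frame $G$ with $O(q)$ edges and lists of length at most three such that the monotone depth of $\Phi_{G,q}$ is $\Omega(q/\log^4 q)$.
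\end{theorem}
\begin{proof}
The function $\Phi_{G,q}$ is the conjunction of the functions in Lemma~\ref{lem:upper} over all $X\subseteq H$ with $|X|\le q$. There are at most $(m+1)^q$ such sets, which gives the upper bound.

For the lower bound, take the circuit $C$ of Lemma~\ref{lem:hard} with $s=q$. Let $G$ be the frame obtained from the construction for $C_{q+1}$ by erasing all brackets in the table. It has $O(q)$ edges. Leave the variable in the list of each $d_g$ free. Set the variables for the ties of the copy gates to $1$, and all other variables to $0$. The resulting instances are exactly the instances $I(C_{q+1},x)$. By \eqref{eq:gap}, this restriction of $\Phi_{G,q}$ is the function computed by $C$. Fixing variables does not increase monotone depth.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{sec:upper}

We reduce the question to reachability. Super-stable matchings are known to form a lattice~\cite{Spieker}, and the idea of describing a sublattice of stable matchings by additional arcs appears in \cite{GMRV}. We need a description in which the arcs depend monotonically on the ties.

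All edges and matchings below are those of $G-X$. Let $\mathcal{M}$ be the set of stable matchings for the strict orders $>_v$. It is not empty, and it contains every super-stable matching of $G_x-X$. We use two standard facts about $\mu,\nu\in\mathcal{M}$ (see \cite{GI}).
\begin{description}
\item[(L1)] Some member of $\mathcal{M}$ gives every doctor the better, and every hospital the worse, of its outcomes in $\mu$ and $\nu$. The same holds with the sides exchanged.
\item[(L2)] If $(d,h)\in\nu\setminus\mu$, then one of $d,h$ prefers $\mu$ and the other prefers $\nu$.
\end{description}

For each edge $e=(d,h)$, define four subsets of $\mathcal{M}$:
\begin{align*}
\mathsf{D}_e^{\le}&:=\{\mu\mid \mu(d)\le_d e\}, & \mathsf{D}_e^{<}&:=\{\mu\mid \mu(d)<_d e\},\\
\mathsf{H}_e^{\ge}&:=\{\mu\mid \mu(h)\ge_h e\}, & \mathsf{H}_e^{>}&:=\{\mu\mid \mu(h)>_h e\}.
\end{align*}
These sets, together with $\mathcal{M}$ and $\emptyset$, are the nodes of a digraph. For $\mu\in\mathcal{M}$, let $Z(\mu)$ be the set of nodes containing $\mu$. By (L1), the family $\{Z(\mu)\mid\mu\in\mathcal{M}\}$ is closed under union and intersection.

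The digraph has an arc $\alpha\to\beta$ whenever $\alpha\subseteq\beta$. In addition, each edge $e=(d,h)$ contributes the following arcs for all $f\sim_d e$ and $g\sim_h e$ in $G_x-X$, including $f=e$ and $g=e$.
\begin{itemize}
\item If $e$ belongs to no member of $\mathcal{M}$, it contributes $\mathsf{D}_f^{\le}\to\mathsf{H}_g^{>}$.
\item Otherwise, it contributes $\mathsf{D}_e^{<}\to\mathsf{H}_g^{>}$ and $\mathsf{D}_f^{\le}\to\mathsf{H}_e^{\ge}$.
\end{itemize}
We say that $\mu$ \emph{violates} $\alpha\to\beta$ if $\mu\in\alpha\setminus\beta$.

\begin{claim}\label{cl:arcs}
An edge $e$ blocks $\mu\in\mathcal{M}$ in $G_x-X$ if and only if $\mu$ violates an arc contributed by $e$.
\end{claim}
\begin{proof}
We have $e\succsim_d\mu(d)$ exactly when $\mu\in\mathsf{D}_f^{\le}$ for some $f\sim_d e$. Likewise, $e\succsim_h\mu(h)$ exactly when $\mu\notin\mathsf{H}_g^{>}$ for some $g\sim_h e$. This settles the case where $e$ belongs to no member of $\mathcal{M}$.

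Suppose that $e$ belongs to some member. If $e\in\mu$, then $e$ does not block, and none of its arcs is violated. If $e\notin\mu$, then (L2) leaves two cases.

If $\mu(d)<_d e$ and $\mu(h)>_h e$, then no arc $\mathsf{D}_f^{\le}\to\mathsf{H}_e^{\ge}$ is violated. Here $e$ blocks exactly when $e\succsim_h\mu(h)$, that is, when some arc $\mathsf{D}_e^{<}\to\mathsf{H}_g^{>}$ is violated.

If $\mu(d)>_d e$ and $\mu(h)<_h e$, then no arc $\mathsf{D}_e^{<}\to\mathsf{H}_g^{>}$ is violated. Here $e$ blocks exactly when $e\succsim_d\mu(d)$, that is, when some arc $\mathsf{D}_f^{\le}\to\mathsf{H}_e^{\ge}$ is violated.
\end{proof}

\begin{claim}\label{cl:reach}
The set $X$ is a repair of $G_x$ if and only if the node $\emptyset$ is not reachable from the node $\mathcal{M}$.
\end{claim}
\begin{proof}
If $\mu$ is super-stable, then no arc leaves $Z(\mu)$ by Claim~\ref{cl:arcs}. This set contains $\mathcal{M}$ but not $\emptyset$.

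Conversely, let $Z$ be the set of nodes reachable from $\mathcal{M}$, and assume that $\emptyset\notin Z$. For $\alpha\in Z$ and $\beta\notin Z$, there is no arc $\alpha\to\beta$, so we can choose $\mu_{\alpha\beta}\in\alpha\setminus\beta$. Then
\[
Z=\bigcup_{\alpha\in Z}\ \bigcap_{\beta\notin Z} Z(\mu_{\alpha\beta}).
\]
Hence $Z=Z(\mu)$ for some $\mu\in\mathcal{M}$. No arc leaves $Z$, so $\mu$ is super-stable by Claim~\ref{cl:arcs}.
\end{proof}

The digraph has at most $4m+2$ nodes, and they do not depend on $x$. The presence of each arc is a constant or a disjunction of polynomially many conjunctions of variables. It therefore has monotone depth $O(\log m)$. Reachability is computed by $O(\log m)$ Boolean squarings of the adjacency matrix, each of depth $O(\log m)$. The lemma follows from Claim~\ref{cl:reach}. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}\label{sec:hard}

In the pebble game on an acyclic digraph, a pebble may be placed on a node whose predecessors all carry pebbles, and may be removed at any time. By Paul, Tarjan, and Celoni~\cite{PTC}, for all large $n$ there are an acyclic digraph on $[n]$ of in-degree at most two, a node $z$, and an integer $p=\Omega(n/\log n)$ such that $z$ cannot be pebbled with at most $p$ pebbles on the graph at a time. Let $\Gamma(v)$ be the set of predecessors of $v$, and put $M:=\lceil 8n/p\rceil=O(\log n)$.

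Introduce a variable $y_{v,\alpha}$ for each node $v$ and each map $\alpha\colon\Gamma(v)\cup\{v\}\to[M]$. Define
\[
g_{v,i}:=\bigvee_{\alpha\colon\alpha(v)=i}\Bigl(y_{v,\alpha}\wedge\bigwedge_{u\in\Gamma(v)}g_{u,\alpha(u)}\Bigr),
\qquad F:=\bigvee_{i\in[M]}g_{z,i}.
\]
This circuit has size $O(nM^3)=O(n\log^3 n)$. It suffices to prove that every monotone formula for $F$ has at least $2^p$ leaves, since we can then take $n=\Theta(s/\log^3 s)$.

For $a\in[M]^n$, define a \emph{positive input} by setting $y_{v,\alpha}=1$ exactly when $\alpha$ is a restriction of $a$. By induction, $g_{v,a(v)}=1$ for all $v$, and so $F=1$.

For $b\in[M]^n$, define a \emph{negative input} by setting $y_{v,\alpha}=0$ exactly when $\alpha$ agrees with $b$ on $\Gamma(v)$ and either $v=z$ or $\alpha(v)\ne b(v)$. By induction, $g_{v,i}=1$ implies $i=b(v)$ and $v\ne z$, and so $F=0$.

A monotone formula for $F$ with $\ell$ leaves partitions the pairs $(a,b)$ into at most $\ell$ rectangles, that is, products of a set of rows and a set of columns. Each rectangle has a variable that is $1$ in all its positive inputs and $0$ in all its negative inputs~\cite{KW,Razborov}. Following Razborov~\cite{Razborov}, we give a matrix whose rank is much larger than its rank on any such rectangle.

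A \emph{move} changes $U\subseteq[n]$ into the symmetric difference $U\triangle\{v\}$, provided that $\Gamma(v)\subseteq U$. Let $\mathcal{U}$ be the family of sets reachable from $\emptyset$ by moves that use only sets of size less than $p$. No member of $\mathcal{U}$ contains $\Gamma(z)$, since otherwise $p$ pebbles would suffice for $z$. Define the real matrix
\[
K(a,b):=\sum_{U\in\mathcal{U}}(-1)^{|U|}\prod_{v\notin U}\mathbf{1}[a(v)\ne b(v)].
\]
Let $J$ be the all-ones matrix of order $M$. Up to sign, the term of $U$ is a tensor product with the factor $J$ for $v\in U$ and the factor $J-\mathrm{Id}$ for $v\notin U$. On $(\ker J)^{\otimes n}$, the term of $\emptyset$ acts as $\pm\mathrm{Id}$, and all other terms vanish. Hence $K$ has rank at least $(M-1)^n$.

Consider a rectangle with variable $y_{v,\alpha}$. On it, $a$ and $b$ agree on $\Gamma(v)$, so only the terms with $\Gamma(v)\subseteq U$ remain. If $v=z$, there are none. If $v\ne z$, then $a(v)\ne b(v)$ throughout the rectangle. Thus, the terms of $U$ and $U\triangle\{v\}$ cancel whenever both sets are in $\mathcal{U}$.

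A term can survive only if $v\notin U$ and $|U|=p-1$. On the rectangle, such a term depends only on the $n-p$ coordinates outside $U\cup\{v\}$, so its rank is at most $M^{n-p}$. There are at most $\binom{n}{p-1}\le(\mathrm{e}n/p)^p$ such terms. Since rank is subadditive and $1-1/M\ge 4^{-1/M}$, we obtain
\[
\ell\ \ge\ \frac{(M-1)^n}{(\mathrm{e}n/p)^p\,M^{n-p}}
\ =\ \Bigl(1-\frac1M\Bigr)^{n}\Bigl(\frac{Mp}{\mathrm{e}n}\Bigr)^{p}
\ \ge\ 4^{-p/8}\Bigl(\frac{8}{\mathrm{e}}\Bigr)^{p}\ \ge\ 2^p,
\]
as required. \qed

\section{Deleting Agents with Costs}\label{sec:costs}

In this section, we show that it is hard to spare even a small part of the set $S$ in Theorem~\ref{thm:K}. In the instances below, the algorithm has no choice to make, so $S$ is uniquely determined.

\begin{theorem}\label{thm:spare}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following two cases.
\begin{description}
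\item[(Yes)] Some repair of minimum size is disjoint from $S$.
\item[(No)] Every repair $X$, of any size, satisfies $|S\setminus X|\le|S|^{\varepsilon}$.
\end{description}
\end{theorem}
\begin{proof}
By the PCP theorem~\cite{ALMSS}, there is a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses. Take a formula with $t$ clauses and $n\le 3t$ variables, where $t$ is large.

We first amplify the gap in the manner of Zuckerman~\cite{Z}. Put $\delta:=\varepsilon/2$ and $\lambda:=\lceil(4/\delta)\log t\rceil$, and let $U:=\{0,1\}^{\lambda}$. His extractor of linear degree is a polynomial-time computable map $\mathrm{Ext}\colon U\times[\Delta]\to[Q]$ with $\Delta=O(\lambda)$ and $Q\ge 2^{\delta\lambda/2}\ge t$. For every $U'\subseteq U$ with $|U'|\ge 2^{\delta\lambda}$, the image of $U'\times[\Delta]$ has at least $(1-\gamma/4)Q$ elements.

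Associate with $u\in U$ the clauses whose indices are $\mathrm{Ext}(u,j)$ modulo $t$, for $j\in[\Delta]$. A \emph{label} of $u$ is an assignment to the variables of these clauses that satisfies all of them. There are at most $2^{3\Delta}=t^{O(1)}$ labels of $u$. Each clause corresponds to at least $Q/(2t)$ elements of $[Q]$. Hence, in the unsatisfiable case,
\begin{equation}\label{eq:few}
\text{every assignment restricts to a label of fewer than $2^{\delta\lambda}$ elements of $U$.}
\end{equation}

We now build an instance. A \emph{target} is an element of $U$ or a variable. Create the following agents:
\begin{itemize}
\item a hospital $h_\tau$ and doctors $c_\tau,c'_\tau$ for each target $\tau$;
\item a doctor $d_{u,a}$ and a hospital $g_{u,a}$ for each $u\in U$ and each label $a$ of $u$;
\item a doctor $r_{x,b}$ and a hospital $\ell_{x,b}$ for each variable $x$ and each $b\in\{0,1\}$.
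\end{itemize}
Their lists are
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{r@{\ }l@{\qquad}r@{\ }l}
d_{u,a}\colon & g_{u,a},\ [\text{all }\ell_{x,a(x)}],\ h_u & g_{u,a}\colon & d_{u,a}\\
r_{x,0}\colon & \ell_{x,0},\ h_x & \ell_{x,b}\colon & [\text{all its neighbors}]\\
r_{x,1}\colon & \ell_{x,1},\ h_x,\ [\text{all }h_u,\ u\in U] & h_x\colon & r_{x,0},\ r_{x,1},\ [c_x,c'_x]\\
c_\tau,c'_\tau\colon & h_\tau & h_u\colon & [\text{all }d_{u,a}\text{ and all }r_{x,1}],\ [c_u,c'_u],
\end{array}
\]
where $x$ in the list of $d_{u,a}$ ranges over the variables assigned by $a$.

In the first round of the algorithm, each doctor offers only its first edge. Exactly the edges of the doctors $c_\tau,c'_\tau$ are rejected, and nothing changes afterwards. Thus, $S$ consists of the hospitals $h_\tau$, and $\opt=|S|=2^{\lambda}+n$.

Suppose that an assignment $\sigma$ satisfies the formula, and let $\sigma_u$ be the label that it induces on $u$. Delete all $g_{u,\sigma_u}$ and all $\ell_{x,\sigma(x)}$. These are $|S|$ hospitals outside $S$. Match $d_{u,\sigma_u}$ to $h_u$ and $r_{x,\sigma(x)}$ to $h_x$, and match the other doctors $d_{u,a}$ and $r_{x,b}$ to their first choices. Every matched doctor has its unique best remaining hospital. Every $h_\tau$ strictly prefers its partner to the unmatched doctors $c_\tau,c'_\tau$. Hence the matching is super-stable, and (Yes) holds.

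Now suppose that the formula is unsatisfiable. Let $X$ be a repair, and let $\mu$ be a super-stable matching after its deletion.

\begin{claim}\label{cl:kept}
At most $n+2^{\delta\lambda}$ hospitals $h_u$ with $u\in U$ lie outside $X$.
\end{claim}
\begin{proof}
Assume first that $\ell_{x,0},\ell_{x,1}\in X$ for some $x$. Then $r_{x,1}$ is not matched to $h_x$, since otherwise $(r_{x,0},h_x)$ would block. Thus, for each $u\in U$ with $h_u\notin X$, both ends of $(r_{x,1},h_u)$ find this edge at least as good as their outcomes in $\mu$. The edge must therefore belong to $\mu$, and so there is at most one such $u$.

Otherwise, choose an assignment $\sigma$ such that $\sigma(x)=b$ whenever $\ell_{x,b}\in X$. A hospital $h_u\notin X$ is matched to a doctor other than $c_u,c'_u$, since otherwise one of these two would block with it. At most $n$ such hospitals are matched to doctors $r_{x,1}$. Suppose that $h_u$ is matched to $d_{u,a}$. This doctor prefers each $\ell_{x,a(x)}$ to $h_u$, and $\ell_{x,a(x)}$ is indifferent among its neighbors. Hence all these hospitals are in $X$, and $a$ is a restriction of $\sigma$. By \eqref{eq:few}, this happens for fewer than $2^{\delta\lambda}$ elements $u$.
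\end{proof}

Since $2n\le 6t\le t^4\le 2^{\delta\lambda}$, Claim~\ref{cl:kept} gives $|S\setminus X|\le 2n+2^{\delta\lambda}\le 2^{2\delta\lambda}\le|S|^{\varepsilon}$. Thus, (No) holds.
\end{proof}

\begin{theorem}\label{thm:cost}
Fix a rational number $W>1$, and suppose that each hospital has a deletion cost in $[1,W]$. Then $S$ costs at most $W$ times as much as a cheapest repair. For every constant $\rho$ with $1\le\rho<W$, approximating the minimum cost within $\rho$ is NP-hard, even if all costs are $1$ or $W$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:K}, every repair costs at least $|S|$, while $S$ costs at most $W|S|$. For hardness, apply Theorem~\ref{thm:spare} with $\varepsilon=1/2$. Give cost $W$ to the members of $S$ and cost $1$ to the other hospitals. The minimum cost is $|S|$ in case (Yes), and at least $W(|S|-\sqrt{|S|})$ in case (No). The ratio exceeds $\rho$ once the formula is large enough.
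\end{proof}

\section{Deleting a Few Agents on the Other Side}\label{sec:both}

Theorem~\ref{thm:K} solves Problem~2 once the deleted doctors are known. In this section, we show that, under SETH, enumerating them gives the best possible exponent.

\begin{lemma}\label{lem:both}
Let $C$ be a circuit in normal form with $s$ gates, and let $k\ge 1$. In $O(k^2s)$ time, we can construct a restricted instance and a number $q_2$ with the following property. Problem~2 with $q_1=k$ has a positive answer if and only if $C$ outputs $0$ on some input with at most $k$ zeros.
\end{lemma}
\begin{proof}
Take $k+1$ replicas of $C$ without its input gates. For each input of $C$, take one input gate with value $1$ and $k$ copy gates that distribute it to the replicas. We call these gates the \emph{block} of that input. Let $q_2=O(ks)$ be the number of gates created so far. Attach a tail of length $q_2+1$ to the output of each replica, and let $G$ be the instance of Section~\ref{sec:parallel} for the resulting circuit.

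Suppose that $C(x)=0$ and that $x$ has at most $k$ zeros. Let $Y:=\{d_g\mid x_g=0\}$. By (S1), every replica receives $x$ in $G-Y$, so no wire of any tail is on. By (S2), $\opt(G-Y)\le q_2$.

Conversely, suppose that $|Y|\le k$ and $\opt(G-Y)\le q_2$. Assign each doctor $d_w$ to the gate that $w$ leaves, and each doctor $d_g$ to $g$. Some replica, together with its tail, has no doctor in $Y$. Let $x$ be the vector of states that this replica receives. By (S1), a block with no doctor in $Y$ delivers the state $1$, so $x$ has at most $k$ zeros. Again by (S1), the output of the replica has state $C(x)$. If this state were $1$, then (S1) and (S2) applied to the tail would give $\opt(G-Y)>q_2$. Hence $C(x)=0$.
\end{proof}

Exchanging AND and OR in a circuit $C$ gives a circuit that outputs $0$ on $x$ exactly when $C$ outputs $1$ on the complement of $x$. Thus, Lemma~\ref{lem:both} also reduces the following question to Problem~2: does a given monotone circuit accept an input with at most $k$ ones?

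\begin{theorem}\label{thm:both}
Let $q_2$ be part of the input. Problem~2 is W[P]-complete with parameter $q_1$. For every fixed $k\ge 1$, the case $q_1=k$ can be solved in $O(m^{k+1})$ time. Unless SETH fails, it cannot be solved in $O(m^{k+1-\varepsilon})$ time for any $\varepsilon>0$. Both lower bounds hold for restricted instances.
\end{theorem}
\begin{proof}
For each $Y\subseteq D$, we can compute $\opt(G-Y)$ in $O(m)$ time. This gives the running time. It also gives membership in W[P], since $Y$ can be guessed with $O(q_1\log m)$ bits. The question stated before the theorem is W[P]-complete with parameter $k$~\cite{ADF}, so Lemma~\ref{lem:both} gives hardness.

Now fix $k$. In the orthogonal vectors problem, we are given sets $A_0,\dots,A_k$, each consisting of $n$ Boolean vectors of length $\lceil\log^2 n\rceil$. We ask whether one vector can be chosen from each set so that no coordinate is $1$ in all the chosen vectors. Under SETH, this problem has no $O(n^{k+1-\varepsilon})$-time algorithm for any $\varepsilon>0$ (see \cite{Williams,VW}).

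Take a variable $y_a$ for each $a$ in the disjoint union of $A_1,\dots,A_k$, and define
\[
z_j:=\bigvee_{a\colon a(j)=0}y_a,\qquad
F:=\Bigl(\bigwedge_{i=1}^{k}\ \bigvee_{a\in A_i}y_a\Bigr)\wedge\Bigl(\bigvee_{b\in A_0}\ \bigwedge_{j\colon b(j)=1}z_j\Bigr).
\]
An input with at most $k$ ones satisfies the first factor exactly when it chooses one vector from each of $A_1,\dots,A_k$. It then satisfies the second factor exactly when some $b\in A_0$ completes this choice to a solution.

The circuit has size $O(n\log^2 n)$. Remove the constants arising from empty conjunctions and disjunctions, and answer directly if $F$ is constant. Otherwise, Lemma~\ref{lem:both} yields an equivalent instance with $m=O(n\log^2 n)$. An $O(m^{k+1-\varepsilon})$-time algorithm, where we may assume $\varepsilon<1$, would therefore solve the orthogonal vectors problem in $O(n^{k+1-\varepsilon/2})$ time.
\end{proof}

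\end{document}
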